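\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{remark}{Remark}
\newcommand{\J}{\mathcal J}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}

\title{Flow Alignment: Sharper Bounds and Near-Minimax Off-Policy\\ Certificates for Visual Domain Transfer in Imitation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much imitation loss a visuomotor policy can incur when its observation model changes. Liu and Cao bound the increase by a state-conditional latent KL divergence together with an irreducible divergence between the observation models. We prove a bound without the irreducible term, in which the KL divergence enters only through its geometric mean with a weaker \emph{flow alignment loss}. For systems with $S$ states, we turn this into a certificate that is computed from off-policy, expert-free data and is valid for every target domain. Let $H$ be the effective horizon, $C$ the coverage coefficient, and $K\le S$ the number of successors of a state. An aligned policy with source loss $\J_s$ is certified to accuracy $\varepsilon$ from
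\[
O\Big(CH\Big[\frac{\J_s}{\varepsilon^2}+\frac{\sqrt S\,\min\{H,K^{1/4}\}}{\varepsilon}\Big]\Big)
\]
samples, whatever the observation, latent and action spaces. We prove a lower bound that matches this up to a constant when $\min\{H,K^{1/4}\}\le S^{1/4}/\log^5S$, and up to a factor $\log^5 S$ otherwise.
\end{abstract}

\section{Introduction}

A policy trained by imitation in a simulator often has to run on images unlike those it was trained on. When target rollouts are unsafe and no expert is available there, the only evidence about the new domain may be a small buffer of state--image pairs.

Liu and Cao \cite{LC} propose to align the latent distributions of the two domains conditionally on the state. For a loss with values in $[0,1]$ and $H=1/(1-\gamma)$, their main theorem reads
\begin{equation}\label{eq:LC}
\J_t\le \J_s+\sqrt{2\gamma H\,(L+\sigma)} .
\end{equation}
Here $L$ is the expected state-conditional KL divergence between latents, and $\sigma\ge L$ is the same divergence between raw observations. Known tools already remove $\sigma$. The KL chain rule for occupancy measures \cite[Lemma A.1]{MN}, with the latent in the role of the action, followed by data processing, gives
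\begin{equation}\label{eq:kl}
\mathrm{kl}(\J_s\|\J_t)\le HL,
\end{equation}
where $\mathrm{kl}$ is the binary KL divergence. Thus $\J_t-\J_s$ is at most $\sqrt{HL/2}$, and at most of order $\sqrt{HL(\J_s+HL)}$. We take \eqref{eq:kl} as the benchmark.

Both bounds have two weaknesses. They charge for every difference between the latent distributions, including differences that leave the closed-loop state distribution unchanged. They also depend on the unknown target model, through a divergence that cannot in general be bounded from finitely many samples \cite{DKW}. Neither says what a scarce buffer can guarantee. Our contributions address both points.
\begin{itemize}
\item On general spaces we prove $|\J_t-\J_s|\le\sqrt{8HL_0(\J_s+8HL)}$, where $L_0\le L$ is the flow alignment loss. After a linear correction, the error is at most $28H\sqrt{L_0L}$ (Theorem~\ref{thm:main}).
\item For finite systems we replace every unknown quantity by a statistic of the buffer. The sample size needed to certify an aligned policy grows at most like $S^{3/4}$, and $S$ does not appear in the $1/\varepsilon^2$ term (Theorem~\ref{thm:cert}).
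\item We show that this sample size is minimax optimal, except for a polylogarithmic gap in one corner of the parameter range (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Problem Formulation}

\subsection{System and Policy}
We use the model of \cite{LC}. All spaces are standard Borel. In domain $i\in\{s,t\}$,
\[
x_0\sim\mathcal X_0,\quad y_k\sim e_i(\cdot\mid x_k),\quad l_k=E_\phi(y_k),\quad u_k=D_w(l_k),\quad x_{k+1}=f(x_k,u_k).
\]
The policy $\pi_\theta=D_w\circ E_\phi$ is fixed unless we say otherwise. Let $p_i(l\mid x)$ be the law of the latent given the state, and let $p_s(x)=(1-\gamma)\sum_k\gamma^k\Pr_s(x_k=x)$ be the source visitation distribution. The encoder is \emph{aligned} if $p_s(\cdot\mid x)=p_t(\cdot\mid x)$ for all $x$. Put
\[
L=\E_{p_s(x)}\,d_{\rm KL}\big(p_s(l\mid x)\,\|\,p_t(l\mid x)\big),\qquad
\chi=\E_{p_s(x)}\,\chi^2\big(p_t(l\mid x)\,\|\,p_s(l\mid x)\big).
\]

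\subsection{Supervision}
The expert plays $u_k^\star=\pi_\beta(z_k)$, where $z_k=(x_k,h_k)\in\mathcal Z$ and the memory $h_{k+1}$ is a function of $z_k$. Taking $h_k=x_{0:k-1}$ covers every history-dependent expert. The imitation loss is
\[
\J_i=(1-\gamma)\sum_{k\ge0}\gamma^k\,\E_i\,d(u_k,u_k^\star).
\]
We assume $0\le d\le1$. A loss bounded by $\alpha$ is handled by rescaling.

\subsection{Imitation Loss as an Absorption Probability}\label{sec:abs}
Add two terminal symbols $\top,\bot$ to $\mathcal Z$. Given $z$ and a latent $l$, draw an outcome $z'$ as follows. With probability $\gamma$ it is the next state--memory pair. With probability $(1-\gamma)\,d(D_w(l),\pi_\beta(z))$ it is $\top$. Otherwise it is $\bot$.

Let $P_z$ and $Q_z$ be the laws of $z'$ when $l$ comes from the source and the target, respectively. Let $V(z)$ and $W(z)$ be the probabilities that the corresponding chains end at $\top$. Both functions equal $1$ at $\top$ and $0$ at $\bot$. Then
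\[
P_zV=V(z),\qquad Q_zW=W(z),\qquad \J_s=\E V(z_0),\qquad \J_t=\E W(z_0).
\]
Let $P$ and $Q$ be the laws of $(z,z')$ when $z$ follows the \emph{source} visitation distribution and $z'$ follows $P_z$ or $Q_z$. We write $Pg$ for an expectation and $\nabla\Phi(z,z')=\Phi(z')-\Phi(z)$. The symbol $\lesssim$ hides a universal constant.

\section{Related Works}

\subsection{Transfer Bounds and Off-Policy Evaluation}
The closest bounds are \eqref{eq:LC} and \eqref{eq:kl}. Related ones use worst-case total variation \cite{LP} or Hellinger subadditivity \cite[Lemma D.2]{FHQR}. All of these measure the full conditional discrepancy.

Our starting identity is the performance difference lemma \cite{KL02}. Testing a flow residual against functions of the state is the idea behind marginalized importance sampling \cite{LLTZ,UHJ}. Our linear correction is a doubly robust one \cite{JL}, built from the source model. The proofs adapt the total-variance argument of \cite{AMK} and the Bellman-function proof of the Carleson embedding theorem \cite{NTV}.

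Confidence intervals for policy values are constructed in \cite{FTZL}, and instance-dependent policy testing is studied in \cite{Ariu}. We ask instead how the sample size must scale with the system when the target may agree with a known simulator but is not assumed to.

\subsection{Distribution Testing}
Identity testing in Hellinger distance $\eta$ on $M$ symbols takes $\Theta(\sqrt M/\eta^2)$ samples \cite{DKW}. Applying this to the $SK$ transitions and using Hellinger subadditivity certifies transfer from about $CH\sqrt{SK}(\J_s+\varepsilon)/\varepsilon^2$ samples. For $K=S$ and constant $\J_s$ this is $CHS/\varepsilon^2$, whereas we need at most order $CH(1/\varepsilon^2+S^{3/4}/\varepsilon)$.

Our statistic is a regularized kernel statistic in the style of \cite{HBM,HSL}, with the regularizer chosen by optimal design \cite{KW}. The lower bound applies the second-moment method \cite{Pan} to a planted-partition model (cf.\ \cite{MNS}).

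\section{Transfer Learning via Flow Alignment}

The analysis rests on the fact that a change in loss is always witnessed by a discriminator of the form $\nabla\Phi$. The full divergence is needed only to control the variance of that discriminator.

\begin{definition}[Restricted alignment losses]
For a linear space $\G$ of bounded measurable functions of $(z,z')$, let
\[
L_\G=\sup\big\{Qg-Pg-Pg^2:\ g\in\G,\ \|g\|_\infty\le\tfrac12\big\}.
\]
Write $L_0,L_1,L_2$ for the losses of the nested spaces
\[
\G_0=\{\nabla\Phi\},\qquad \G_1=\{\Phi(z')+a(z)+b(z)V(z')\},\qquad \G_2=\{\text{all bounded functions}\},
\]
where $\Phi,a,b$ range over bounded functions. We call $L_0$ the \textbf{flow alignment loss}.
\end{definition}

\begin{lemma}\label{lem:order}
$0\le L_0\le L_1\le L_2\le\min\{1,L\}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:order}.\end{proof}

\begin{theorem}\label{thm:main}
For every policy, expert and pair of observation models, and every $\gamma\in(0,1)$,
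\begin{equation}\label{eq:first}
|\J_t-\J_s|\le\sqrt{8HL_0\,(\J_s+8HL_2)} .
\end{equation}
Moreover, with $G=H\cdot Q[\nabla V]$,
\begin{equation}\label{eq:second}
|\J_t-\J_s-G|\le\min\Big\{28H\sqrt{L_0L_2},\ 19H^2L_1\Big\}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}
Replacing $L_0$ and $L_2$ by $L$ in \eqref{eq:first} recovers the order $\sqrt{HL(\J_s+HL)}$ of the benchmark. Up to constants, the theorem therefore gains a factor of at least $\sqrt{L/L_0}$, and this factor can be infinite. For example, start uniformly on a cycle of at least three states, with a loss that depends only on the state. Let source latents steer clockwise and target latents counterclockwise. Then $L=\sigma=\infty$, so \eqref{eq:LC} and \eqref{eq:kl} are vacuous. But $L_0=0$, and \eqref{eq:first} gives $\J_t=\J_s$.
\end{remark}

The correction $G$ is the mean of a known function, so it is easy to estimate. When $|\mathcal Z|=S$, the space $\G_1$ has dimension $O(S)$, however many transitions there are. The next section exploits these two facts.

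\section{Proposed Approach}\label{sec:approach}

From now on $|\mathcal Z|\le S$, and the source closed loop has at most $K\le S$ successors from each state. The observation, latent and action spaces remain arbitrary. We treat the source as known, so that $p_s$, $P$ and $V$ are available. The buffer $\mathcal B_t$ holds $n$ independent pairs with $x\sim\mu$ and $y\sim e_t(\cdot\mid x)$. The distribution $\mu$ is known and satisfies $p_s(x)\le C\mu(x)$. Nothing is assumed about $e_t$, and $\mu$ need not cover the states visited in the target domain.

\subsection{Estimating a Restricted Loss}

\begin{proposition}\label{prop:est}
Let $P$ be a known distribution on a finite set, and let $\G$ be a space of functions of dimension at most $M$. There is a statistic $\widehat L_\G$ of $2m$ independent samples from $Q$ such that, for every $Q$, with probability at least $7/8$,
\[
L_\G\le\widehat L_\G\lesssim\chi^2(Q\|P)+\sqrt M/m .
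\]
\end{proposition}
\begin{proof}The statistic is defined and analyzed in Appendix~\ref{app:est}.\end{proof}

The space $\G_1$ has dimension at most $3S+2$. In the supremum defining $L_2$, it is optimal to put $g=\frac12$ on all $P$-null pairs. Hence $L_2=L_{\G_2'}$, where $\G_2'$ consists of the functions that are constant on those pairs. Its dimension is at most $S(K+2)+1$.

\subsection{An Off-Policy Certificate}

\noindent\textbf{Algorithm 1.} Given $\delta\in(0,1)$, let $\lambda=\log(8/\delta)$ and $N=\lfloor n/(2C)\rfloor$. Let $r$ be the least odd integer with $r\ge4\lambda$, and let $m=\lfloor N/(2r)\rfloor$.
\begin{enumerate}
\item Keep each pair $(x,y)$ with probability $p_s(x)/(C\mu(x))$. If $n<100C\lambda$, or if fewer than $N$ pairs are kept, return $\widetilde\J=\omega=\frac12$.
\item For each of the first $N$ kept pairs, draw the memory $h$ from its source visitation law given $x$. Set $l=E_\phi(y)$ and draw $z'$ as in Section~\ref{sec:abs}.
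\item Form $r$ disjoint groups of $2m$ pairs $(z,z')$. Let $\widehat L_1$ and $\widehat L_2$ be the medians over the groups of $\widehat L_{\G_1}$ and $\widehat L_{\G_2'}$.
\item Return $\widetilde\J=\J_s+\frac HN\sum_{i\le N}\nabla V(z_i,z_i')$ and
\[
\omega=2\sqrt{\frac{H\lambda(\J_s+H\widehat L_1)}{N}}+\frac{2H\lambda}{N}+\min\Big\{28H\sqrt{\widehat L_1\widehat L_2},\ 19H^2\widehat L_1\Big\}.
\]
\end{enumerate}

\begin{theorem}\label{thm:cert}
Let $\rho=CH\log(8/\delta)/n$, $A_1=H\chi+\rho\sqrt S$ and $A_2=H\chi+\rho\sqrt{SK}$. For every target observation model, with probability at least $1-\delta$,
\[
|\J_t-\widetilde\J|\le\omega\lesssim\sqrt{\rho\J_s}+\min\big\{\sqrt{A_1A_2},\,HA_1\big\}.
\]
In particular, if $H\chi\le\rho\sqrt S$, as holds for an aligned encoder, then on this event
\begin{equation}\label{eq:rate}
\omega\lesssim\sqrt{\rho\J_s}+\rho\,\kappa\sqrt S,\qquad \kappa:=\min\{H,K^{1/4}\}.
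\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:cert}.\end{proof}

The upper bound $\widetilde\J+\omega$ is valid whether or not alignment succeeded, so it can also be minimized over policies.

\begin{proposition}
Fix a finite policy class $\Pi$ independently of $\mathcal B_t$. Run Algorithm~1 on each member, with its own $C$ and with confidence parameter $\delta/|\Pi|$. Let $\hat\theta$ minimize $\widetilde\J+\omega$. With probability at least $1-\delta$, every aligned $\theta\in\Pi$ satisfies
\[
\J_t(\hat\theta)-\J_s(\theta)\lesssim\sqrt{\rho\J_s(\theta)}+\rho\,\kappa\sqrt S,\qquad \rho=CH\log(8|\Pi|/\delta)/n,
\]
where $C$ and $\kappa$ are those of $\theta$.
\end{proposition}
\begin{proof}
By a union bound, $\J_t(\hat\theta)\le\widetilde\J(\theta)+\omega(\theta)\le\J_t(\theta)+2\omega(\theta)$. Now use $\J_t(\theta)=\J_s(\theta)$ and \eqref{eq:rate}.
\end{proof}

\section{Optimality}

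Consider any statistic $\widehat\J$ of the buffer, possibly randomized, that may use full knowledge of the source, the policy and $\mu$. Call it an \emph{$\varepsilon$-certificate} if
\begin{itemize}
\item $\Pr(\J_t\le\widehat\J)\ge0.9$ for every $e_t$, and
\item $\Pr(\widehat\J\le\J_s+\varepsilon)\ge0.9$ whenever the encoder is aligned.
\end{itemize}
By Theorem~\ref{thm:cert}, one exists with $n=O\big(CH[\J_s/\varepsilon^2+\kappa\sqrt S/\varepsilon]\big)$.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. Let $S\ge K\ge200$, $\gamma\ge\frac12$, $C\ge1$, $0<b\le\frac12$ and $0<\varepsilon\le cb$. There is an instance as in Section~\ref{sec:approach}, with a memoryless expert and $\J_s\le b$, on which every $\varepsilon$-certificate needs
\[
n\ge c\,CH\Big[\frac b{\varepsilon^2}+\frac{\sqrt S}{\varepsilon}\min\Big\{H,\ K^{1/4},\ \frac{S^{1/4}}{\log^5S}\Big\}\Big].
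\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

In the hard instance, the target drifts slowly onto a hidden, shrinking set of states and errs only there. Each step changes the state distribution too little to be noticed.

\begin{remark}
For dense systems with long horizons, the optimal power of $S$ is exactly $3/4$. Letting $S\to\infty$ shows that no sample bound can hold uniformly over unrestricted state spaces. The exponents in \eqref{eq:second} are also optimal. A bound $O(HL_0^aL_2^{1-a})$ with $a\in(\frac12,1]$, or $O(H^{1+a}L_1)$ with $a\in[0,1)$, would let Algorithm~1 replace $\kappa$ by $K^{(1-a)/2}$ or $H^a$, respectively. Either would contradict Theorem~\ref{thm:lower} for large $S$.
\end{remark}

\section{Future Works}
We have not closed the $\log^5S$ gap that remains when both $H$ and $K^{1/4}$ exceed $S^{1/4}/\log^5S$. The certificate also uses a known buffer distribution and a finite system. Its optimal width for unknown $\mu$, or for continuous states under smoothness assumptions, is left open.

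\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:order}}\label{app:order}
The spaces are nested and contain $0$, and $Qg-Pg\le1$ when $|g|\le\frac12$. It remains to show $L_2\le L$. For $|g|\le\frac12$, the Donsker--Varadhan inequality gives
\[
d_{\rm KL}(P\|Q)\ge P\log(1-g)-\log Q(1-g)\ge-Pg-Pg^2+Qg .
\]
The laws $P$ and $Q$ arise by applying the same channel to $(z,l)$, and given $z$ the law of $l$ depends only on $x$. Data processing gives $d_{\rm KL}(P\|Q)\le L$. The same argument gives $\chi^2(Q\|P)\le\chi$, which we use later. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Put $\bar P=HP$, $\bar Q=HQ$ and $\Lambda_i=HL_i$. Inside $\bar P$ and $\bar Q$, an unprimed function is evaluated at $z$ and a primed one at $z'$. We use three facts.

First, insert $\pm sg$ in the definition of $L_i$. For $g\in\G_i$ and $0<s\le1/(2\|g\|_\infty)$ this gives
\begin{equation}\label{eq:A}
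|(\bar Q-\bar P)g|\le\Lambda_i/s+s\,\bar Pg^2 .
\end{equation}
Second, $\bar Pg$ is the expected sum of $g$ along the source chain until absorption. For bounded $\Phi$ with $\Phi(\bot)=0$, telescoping gives
\begin{equation}\label{eq:B}
\bar P\nabla\Phi=\J_s\Phi(\top)-\E\Phi(z_0).
\end{equation}
Third, for every bounded function $r$ of $z$,
\begin{equation}\label{eq:C}
\bar P[r\nabla V]=0,\qquad \bar Q[r\nabla W]=0 .
\end{equation}
Let $U=W-V$. It takes values in $[-1,1]$ and vanishes at $\top$ and $\bot$. By \eqref{eq:B} and \eqref{eq:C},
\begin{equation}\label{eq:D}
\J_t-\J_s=(\bar Q-\bar P)\nabla W,\qquad \J_t-\J_s-G=(\bar Q-\bar P)\nabla U .
\end{equation}
If $\Lambda_0=0$, letting $s\to0$ in \eqref{eq:A} shows that both quantities vanish. So assume $\Lambda_0>0$.

\paragraph{Part A: inequality \eqref{eq:first}.}
Let $\mathcal E=\bar P(\nabla W)^2$. Use $(\nabla W)^2=\nabla(W^2)-2W\nabla W$, then \eqref{eq:B} and \eqref{eq:C}, and finally \eqref{eq:A} with $s=\frac14$:
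\[
\mathcal E\le\J_s+2(\bar Q-\bar P)[W\nabla W]\le\J_s+8\Lambda_2+\mathcal E/2 .
\]
Thus $\mathcal E\le2\J_s+16\Lambda_2$. Apply \eqref{eq:A} to $\nabla W\in\G_0$ with $s=\sqrt{\Lambda_0/(2\J_s+16\Lambda_2)}\le\frac14$. By \eqref{eq:D}, this proves \eqref{eq:first}.

\paragraph{Part B: the first bound in \eqref{eq:second}.}
We show that $\bar P(\nabla U)^2\le189\Lambda_2$. Let $v=1+V(1-V)\in[1,\frac54]$ and $r=U/v\in[-1,1]$. Direct expansion gives
\[
\nabla\Big(\frac{U^2}{v}\Big)=\frac{(\nabla U-r\nabla v)^2}{v'}+2r\nabla U-r^2\nabla v,
\qquad \nabla v=(1-2V)\nabla V-(\nabla V)^2 .
\]
Also $|\nabla v|=|1-V-V'|\,|\nabla V|\le|\nabla V|$. Define the finite quantities
\[
X=\bar P(\nabla U-r\nabla v)^2,\qquad Y=\bar P(r\nabla V)^2,\qquad Z=\tfrac45X+Y.
\]
By \eqref{eq:B}, $\bar P\nabla(U^2/v)\le0$. By \eqref{eq:C}, $-\bar P[r^2\nabla v]=Y$ and $\bar P[r\nabla U]=-(\bar Q-\bar P)[r\nabla W]$. Integrating the expansion therefore yields
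\[
Z\le2(\bar Q-\bar P)[r\nabla W].
\]
The triangle inequality in $L^2(\bar P)$ and Cauchy--Schwarz give
\[
\bar P(\nabla U)^2\le(\sqrt X+\sqrt Y)^2\le\tfrac94Z,\qquad
\bar P(r\nabla W)^2\le(\sqrt X+2\sqrt Y)^2\le\tfrac{21}4Z .
\]
Now \eqref{eq:A} with $s=\frac1{21}$ gives $Z\le42\Lambda_2+Z/2$. Hence $Z\le84\Lambda_2$, and the claim follows.

Apply \eqref{eq:A} to $\nabla U\in\G_0$ with $s=\sqrt{\Lambda_0/(189\Lambda_2)}<\frac14$. By \eqref{eq:D},
\[
|\J_t-\J_s-G|\le2\sqrt{189\Lambda_0\Lambda_2}\le28\sqrt{\Lambda_0\Lambda_2}.
\]

\paragraph{Part C: the second bound in \eqref{eq:second}.}
Let $a(z)=Q_zV-V(z)$. Then $\bar Pa^2=(\bar Q-\bar P)[aV']$ and $aV'\in\G_1$. So \eqref{eq:A} with $s=\frac12$ gives $\bar Pa^2\le2\Lambda_1+\frac12\bar Pa^2$, that is, $\bar Pa^2\le4\Lambda_1$.

Let $F=\bar PU^2$. By \eqref{eq:B}, $\bar PU'^2\le F$. By \eqref{eq:A} with $g=U'^2$ and $s=1/(2H)$,
\[
\bar QU'^2\le\big(1+\tfrac1{2H}\big)F+2H\Lambda_1 .
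\]
We have $U(z)=Q_zU+a(z)$. Since $U$ vanishes on the terminals, which have mass $1-\gamma$, Cauchy--Schwarz gives $(Q_zU)^2\le\gamma\,Q_z(U^2)$. By Young's inequality and $\gamma=1-1/H$,
\[
F\le\big(1+\tfrac1{4H}\big)\gamma\,\bar QU'^2+(1+4H)\bar Pa^2\le\big(1-\tfrac1{4H}\big)F+22H\Lambda_1 .
\]
Thus $F\le88H^2\Lambda_1$. The laws $P$ and $Q$ have the same $z$-marginal, so $(\bar Q-\bar P)\nabla U=(\bar Q-\bar P)U'$. By \eqref{eq:A} with $s=1/(9H)$, its absolute value is at most $(9+\frac{88}9)H\Lambda_1\le19H\Lambda_1$. \qed

\subsection{Proof of Proposition~\ref{prop:est}}\label{app:est}

\paragraph{The statistic.}
Let $\eta=\sqrt M/m$. By the Kiefer--Wolfowitz theorem \cite{KW}, there is a probability measure $\nu$ with $\|g\|_\infty^2\le M\,\nu g^2$ for all $g\in\G$. Give $\G$ the inner product $\langle g,\tilde g\rangle=(P+\eta\nu)[g\tilde g]$.

Let $\varphi(e)\in\G$ represent evaluation at the point $e$. Then $\|\varphi(e)\|^2\le M/\eta=m^2\eta$, so $\psi=\varphi-P\varphi$ satisfies $\|\psi\|^2\le4m^2\eta$. Split the sample into $e_1,\dots,e_m$ and $\tilde e_1,\dots,\tilde e_m$, and define
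\[
T_1=\frac1{m^2}\sum_{i,j}\langle\psi(e_i),\psi(\tilde e_j)\rangle,\qquad
T_2=\frac1{m^4}\sum_{i,j}\langle\psi(e_i),\psi(\tilde e_j)\rangle^2,
\]
\[
\hat\beta=\sqrt{2T_2}+600\eta,\qquad \widehat L_\G=\tfrac14\max\{0,\ 2T_1+40\hat\beta+\eta\}.
\]

\paragraph{Validity.}
Put $\tau=\|Q\psi\|^2$, $\Sigma=Q[\psi\otimes\psi]$ and $\beta=\|\Sigma\|_F/m$. For $g\in\G$ with $|g|\le\frac12$,
\[
Qg-Pg=\langle g,Q\psi\rangle\le\tau/4+\langle g,g\rangle\le\tau/4+Pg^2+\eta/4 .
\]
Hence $L_\G\le(\tau+\eta)/4$.

We have $\E T_1=\tau$ and $\E T_2=\beta^2$. For a symmetric kernel $k$, the average $m^{-2}\sum_{i,j}k(e_i,\tilde e_j)$ has variance at most $\frac2m\E\big(\E[k\mid e_1]\big)^2+\frac1{m^2}\E k^2$. Therefore
\[
\operatorname{Var}T_1\le\tfrac2m\langle Q\psi,\Sigma\, Q\psi\rangle+\beta^2\le2\beta\tau+\beta^2 .
\]
For $T_2$, use $Q\langle\psi,\Sigma\psi\rangle^2\le4m^2\eta\|\Sigma\|_F^3$ and $\E\langle\psi(e_1),\psi(\tilde e_1)\rangle^4\le16m^4\eta^2\|\Sigma\|_F^2$. These give
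\[
\operatorname{Var}T_2\le8\eta\beta^3+16\eta^2\beta^2 .
\]
By Chebyshev's inequality, with probability at least $7/8$ both statistics lie within four standard deviations of their means. On this event:
\begin{itemize}
\item $|T_1-\tau|\le\tau/2+20\beta$;
\item if $\beta\ge600\eta$, then $|T_2-\beta^2|\le\beta^2/2$;
\item if $\beta<600\eta$, then $T_2\lesssim\eta^2$.
\end{itemize}
So $\beta\le\hat\beta\lesssim\beta+\eta$ and $\tau\le2T_1+40\hat\beta$. It follows that $L_\G\le\widehat L_\G\lesssim\tau+\beta+\eta$.

\paragraph{Size.}
Write $\chi^2=\chi^2(Q\|P)$. By Cauchy--Schwarz, $(Qg-Pg)^2\le\chi^2\,Pg^2$ for all $g$, so $\tau\le\chi^2$. The operator $\Sigma_P=P[\psi\otimes\psi]$ satisfies $0\preceq\Sigma_P\preceq I$, so $\|\Sigma_P\|_F\le\sqrt M=m\eta$. For any operator $A$ with $\|A\|_F=1$,
\[
\langle A,\Sigma-\Sigma_P\rangle_F^2\le\chi^2\,P\langle\psi,A\psi\rangle^2\le4m^2\eta\,\chi^2\,P\|A\psi\|^2\le4m^2\eta\,\chi^2 .
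\]
Hence $\beta\le\eta+2\sqrt{\eta\chi^2}\le2\eta+\chi^2$. \qed

\subsection{Proof of Theorem~\ref{thm:cert}}\label{app:cert}
If $n<100C\lambda$, then $\rho>1/100$ and the trivial output satisfies the claim. Otherwise $m\ge4$, $H/m\lesssim\rho$ and $H\lambda/N\lesssim\rho$.

Each pair is kept with overall probability $1/C$, so fewer than $N$ are kept with probability at most $e^{-n/(8C)}\le\delta/8$. Given which pairs are kept, Step~2 produces independent samples from $Q$.

By Proposition~\ref{prop:est} and Hoeffding's inequality, each median violates the bounds of that proposition with probability at most $e^{-2r(3/8)^2}\le\delta/8$. Outside these events, $L_i\le\widehat L_i$ and $H\widehat L_i\lesssim A_i$ for $i=1,2$.

By \eqref{eq:B} and \eqref{eq:C}, $\bar P(\nabla V)^2=\bar P\nabla(V^2)\le\J_s$. The function $(\nabla V)^2=V'^2-2VV'+V^2$ lies in $\G_1$. So \eqref{eq:A} with $s=\frac12$ gives $Q(\nabla V)^2\le2(\J_s/H+L_1)$. By Bernstein's inequality, except with probability $\delta/4$,
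\[
|\widetilde\J-\J_s-G|\le2\sqrt{H\lambda(\J_s+HL_1)/N}+2H\lambda/N .
\]
Together with \eqref{eq:second} and $L_0\le L_1$, this gives $|\J_t-\widetilde\J|\le\omega$. The bound on $\omega$ follows because $\rho\le A_1\le\min\{\sqrt{A_1A_2},HA_1\}$. The failure probabilities sum to less than $\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Reduction.}
We describe Markov chains with two absorbing states, \textsf{good} and \textsf{bad}, and with loss $1$ exactly at \textsf{bad}. They fit the model as follows. The observation and the latent are the index $i\le K$ of the next state in a fixed list of successors. The policy plays $(i,0)$, and $f$ moves to that successor. The expert's second coordinate is $1$ at \textsf{bad} and $0$ elsewhere, and $d$ is the distance between second coordinates. We take $\mu=p_s/C+(1-1/C)\delta_{\textsf{good}}$. A sample is then one transition of the target chain from a state drawn from $\mu$.

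Suppose every target in some family has $\J_t>\J_s+\varepsilon$. For an $\varepsilon$-certificate, the event $\{\widehat\J\le\J_s+\varepsilon\}$ has probability at least $0.9$ when $e_t=e_s$, and at most $0.1$ under each of these targets. So the buffer law under $e_s$ is at total variation distance at least $0.8$ from any mixture of their buffer laws. It suffices to prove the two terms of the theorem on separate instances.

\paragraph{The first term.}
Use a single start state. It leads to \textsf{bad} with probability $b$ in the source and $b+4\varepsilon$ in the target, and otherwise to \textsf{good}. Then $\J_s\le b$ and $\J_t-\J_s=4\gamma\varepsilon\ge2\varepsilon$. The start state has $\mu$-mass $1/(CH)$, so the KL divergence of the target buffer from the source buffer is at most $32n\varepsilon^2/(CHb)$. Pinsker's inequality gives $n\gtrsim CHb/\varepsilon^2$.

\paragraph{The second term: parameters.}
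Let $k$ be the largest integer such that $T=2^k/k$ satisfies
\[
T\le H,\qquad 4T^4\le K,\qquad 10T^4k^{20}\le S-2 .
\]
The value $k=1$ qualifies. Increasing $k$ by one at most doubles $T$, and $k\lesssim\log S$. Hence
\begin{equation}\label{eq:T}
T\gtrsim\min\{H,\ K^{1/4},\ S^{1/4}/\log^5S\}.
\end{equation}
Let $B=\lfloor(S-2)/(10T^4)\rfloor$, so that $B\ge k^{20}$ and $B\gtrsim S/T^4$. For $1\le j\le k$ put
\[
K_j=2^j\Big\lceil\frac{T^4}{j^22^j}\Big\rceil,\qquad \eta_j=\frac{2^j}{Tj^5},\qquad \zeta_j=\frac{\eta_j}{4j^2}.
\]
From $2^j/j\le T$, $k^2/2^k\le9/8$ and $k^3/2^k\le4$ we get
\begin{equation}\label{eq:par}
\eta_j\le1,\qquad T^4/j^2\le K_j\le3T^4/j^2,\qquad 2^j\le4\sqrt{K_j}.
\end{equation}

\paragraph{The source.}
There are $B$ disjoint blocks, each with $k$ stages. Stage $j$ consists of two \emph{cells} $v_j,v_j'$ of $K_j$ states each. Within a block the chain follows these \emph{links}, always landing uniformly in the destination cell.
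\begin{itemize}
\item From $v_j$ it moves to $v_j'$.
\item From $v_j'$ it returns to $v_j$ with probability $1-\zeta_j$.
\item Otherwise it advances to $v_{j+1}$ if $j<k$. If $j=k$, it exits to \textsf{good} or \textsf{bad} with equal probability.
\end{itemize}
With probability $p\le b$, to be chosen, the start is uniform on the union of the cells $v_1$. Otherwise the start is \textsf{good}. By \eqref{eq:par}, there are at most $10BT^4+2\le S$ states and at most $4T^4\le K$ successors. Also $\J_s\le b$, and $p_s$ is uniform within each cell.

\paragraph{The targets.}
In each stage-$j$ cell, assign labels $+1,-1,0$ to exactly the fractions $2^{-j},2^{-j},1-2^{1-j}$ of the states. Label $0$ is absent when $j=1$. The assignment $\ell$ is uniformly random and independent across cells.

Given $\ell$, the target chooses links with the source probabilities. It then updates the current label as below and lands uniformly among the states of the destination cell that carry the new label.
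\begin{itemize}
\item On $v_j\to v_j'$, label $-1$ becomes $+1$ with probability $\eta_j$. Otherwise the label is kept.
\item On $v_j'\to v_j$, the label is kept.
\item On $v_j'\to v_{j+1}$, label $+1$ becomes $\pm1$ with equal probability, and other labels become $0$.
\item On the exit link, a state with label $a$ goes to \textsf{bad} with probability $(1+a)/2$.
\end{itemize}

\paragraph{Every target has larger loss.}
The sequence of cells has the same law in all these chains. Condition on starting in a block and on that sequence. Let $r_j$ be the number of visits to $v_j$. Let $q_j$ be the probability of carrying label $+1$ on leaving stage $j$, with $q_0=1$.

On entering stage $j$, each of the labels $\pm1$ has probability $q_{j-1}/2$. The mean label on leaving is therefore $q_{j-1}(1-(1-\eta_j)^{r_j})$, and this mean is at most $q_j$. By induction, the mean label $\bar a$ at the exit satisfies
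\[
1\ge\bar a\ge\prod_{j\le k}\big(1-(1-\eta_j)^{r_j}\big)\ge0 .
\]
Each $r_j$ is geometric with parameter $\zeta_j$, so $\E(1-\eta_j)^{r_j}\le\zeta_j/\eta_j=1/(4j^2)$. Hence $\E\bar a\ge\frac12$.

The absorption time $\tau=2\sum_jr_j$ has mean $8T\sum_{j\le k}j^72^{-j}\le c_0H$ for a universal $c_0$. Markov's inequality and $\gamma^H\ge\frac14$ give
\[
\J_t-\J_s=\frac p2\,\E[\gamma^\tau\bar a]\ge\frac p8\,4^{-4c_0}=:c_1p .
\]
Take $p=2\varepsilon/c_1$, which is at most $b$ when $c$ is small enough. Then $\J_t-\J_s\ge2\varepsilon$ for every $\ell$.

\paragraph{The second moment.}
Let $w=np/(CHB)$, and suppose that
\begin{equation}\label{eq:few}
w\le\varepsilon_0T^3/\sqrt B
\end{equation}
for a small universal $\varepsilon_0$. We show that the mixture over $\ell$ is then close to the source.

Let $n_e$ be the expected number of samples on link $e$. A trajectory that starts in a block visits each of its stage-$j$ cells $1/\zeta_j$ times on average. So a link leaving a stage-$j$ cell has
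\begin{equation}\label{eq:ne}
n_e\le w/\zeta_j\le4\varepsilon_0T^4j^72^{-j}/\sqrt B,
\end{equation}
and an exit link has $n_e\le w$.

Let $1+\Delta_\ell$ be the likelihood ratio of one sample, and let $\tilde\ell$ be an independent copy of $\ell$. Let $X_e$ be the source expectation of $\Delta_\ell\Delta_{\tilde\ell}$ given that the sample lies on link $e$. Then
\begin{equation}\label{eq:chi}
1+\chi^2(\text{mixture}\,\|\,\text{source})=\E\Big(1+\sum_e\frac{n_e}nX_e\Big)^n\le\big(\E e^{X}\big)^B,
\end{equation}
where $X=\sum n_eX_e$ is summed over the links of one block.

For a stage-$j$ cell with label frequencies $\pi_a$, let $N_{ab}$ count the states with $\ell=a$ and $\tilde\ell=b$. Define the matrix
\[
Y_{ab}=\frac{N_{ab}/K_j-\pi_a\pi_b}{\sqrt{\pi_a\pi_b}}\in[-1,1].
\]
These matrices have mean zero and are independent across cells. The count $N_{ab}$ is hypergeometric, so its moment generating function is at most that of the corresponding binomial \cite[Theorem 4]{Hoe}. Since $\pi_a\ge2^{-j}$, Bernstein's inequality gives
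\[
\Pr(|Y_{ab}|\ge y)\le2\exp\big(-K_jy^2/(2+2^jy)\big).
\]
Write $|\cdot|$ for the Frobenius norm, and let $\|R\|_{\psi_1}=\inf\{s:\E e^{|R|/s}\le2\}$. Using \eqref{eq:par} for the first estimate and $y\le1$ for the second, we obtain
\begin{equation}\label{eq:Y}
\big\||Y|\big\|_{\psi_1}\lesssim K_j^{-1/2},\qquad \big\||Y|^2\big\|_{\psi_1}\lesssim2^j/K_j,\qquad \big\||Y|^2\big\|_{L^4}\lesssim1/K_j .
\end{equation}
The third estimate follows from the first.

Consider a link between two cells, with label kernel $\Gamma$. Primes refer to the destination cell. On this link $\Delta_\ell$ equals $\Delta_{aa'}=\Gamma_{aa'}/\pi'_{a'}-1$, and $\sum_{a'}\pi'_{a'}\Delta_{aa'}=0$. Put
\[
\xi_{a'}=\sqrt{\pi'_{a'}}\sum_a\pi_a\Delta_{aa'},\qquad \Theta_{aa'}=\sqrt{\pi_a\pi'_{a'}}\,\Delta_{aa'} .
\]
Then
\begin{align*}
X_e&=\sum_{a,b,a',b'}\big(\pi_a\pi_b+\sqrt{\pi_a\pi_b}\,Y_{ab}\big)\big(\pi'_{a'}\pi'_{b'}+\sqrt{\pi'_{a'}\pi'_{b'}}\,Y'_{a'b'}\big)\Delta_{aa'}\Delta_{bb'}\\
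&=\xi^\top Y'\xi+\langle Y,\Theta Y'\Theta^\top\rangle_F .
\end{align*}
In particular $\E X_e=0$. Each of our kernels satisfies $\pi_a\Gamma_{aa'}\le\pi'_{a'}$. Hence $|\Theta|^2=\sum_{a,a'}\pi_a\Gamma_{aa'}^2/\pi'_{a'}-1\le2$, and
\[
|X_e|\le|\xi|^2|Y'|+|Y|^2+|Y'|^2 .
\]
Here $|\xi|^2=\chi^2(\pi\Gamma\|\pi')$. It equals $2^{1-j}\eta_j^2$ on $v_j\to v_j'$ and vanishes on the other links between cells. On the exit link, $X_e=2^{-k}\sum_{a,b=\pm1}ab\,Y_{ab}$, which has mean zero and satisfies $|X_e|\le2^{1-k}|Y|$.

Thus $\E X=0$ and $|X|\le R_1+R_2$, where $R_1$ collects the terms linear in the norms $|Y|$ and $R_2$ collects the quadratic terms. The triangle inequality, \eqref{eq:par}, \eqref{eq:ne} and \eqref{eq:Y} give
\begin{align*}
\|R_1\|_{\psi_1}&\lesssim\sum_{j\le k}\frac{\varepsilon_0T^4j^72^{-j}}{\sqrt B}\cdot\frac{2^j}{T^2j^{10}}\cdot\frac j{T^2}+\frac{w\,2^{-k}k}{T^2}\lesssim\frac{\varepsilon_0}{\sqrt B},\\
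\|R_2\|_{L^4}&\lesssim\frac{\varepsilon_0}{\sqrt B}\sum_{j\le k}j^92^{-j}\lesssim\frac{\varepsilon_0}{\sqrt B},\qquad
\|R_2\|_{\psi_1}\lesssim\frac{\varepsilon_0}{\sqrt B}\sum_{j\le k}j^9\le\varepsilon_0 .
\end{align*}
The last step uses $B\ge k^{20}$. So $\|X\|_{L^4}\lesssim\varepsilon_0/\sqrt B$, and $\E e^{2|X|}\le2$ when $\varepsilon_0$ is small. From $e^x\le1+x+x^2e^{|x|}$ and Cauchy--Schwarz,
\[
\E e^X\le1+\sqrt2\,\|X\|_{L^4}^2\le1+O(\varepsilon_0^2/B).
\]

\paragraph{Conclusion.}
For small enough $\varepsilon_0$, the $\chi^2$ divergence in \eqref{eq:chi} is at most $1$, so the total variation distance is at most $\frac12$. No $\varepsilon$-certificate can then exist. Hence \eqref{eq:few} must fail, which means
\[
n>\frac{\varepsilon_0\,CH\,T^3\sqrt B}{p}\gtrsim\frac{CH\,T\sqrt S}{\varepsilon}.
\]
Together with \eqref{eq:T}, this is the second term. \qed

\end{document}
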